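\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand\proph{\mathbf{PROPH}}
\newcommand\eproph{\mathbf{EPROPH}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator\cl{cl}
\DeclareMathOperator\Span{span}

\begin{document}
\title{The Exact Cost of Tree Decompositions in Non-Adaptive Matroid Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matroid prophet inequalities in which all thresholds are fixed in advance. Pashkovich and Sayutina showed that such mechanisms can be combined along a full tree decomposition of thickness $k$ of a matroid representable over $\F_q$, at the cost of a factor $q^{k+1}$.

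We determine the true cost. For every prime power $q$, every $k\ge1$ and every $\alpha>1$, if the closures of the parts are only known to admit $\alpha$-competitive mechanisms, then the best possible guarantee is exactly $\alpha q^k$. By the same method, the optimal ratio for $\F_q$-representable matroids of tree-width at most $k+1$ is exactly $q^k+1$. For $k$-column sparse matroids over any finite field it is $\Theta(k)$, where the previous guarantee was $2^{k+2}k$.
\end{abstract}

\section{Introduction}

In the \emph{classical prophet inequality problem}, items with independent non-negative values arrive one at a time. A \emph{gambler} knows the distributions, may keep one item, and must decide about each item when it arrives. The benchmark is a \emph{prophet}, who sees all values beforehand. Krengel and Sucheston~\cite{KS77} proved that the gambler can secure half of the prophet's expectation, and Samuel-Cahn~\cite{SC84} achieved this with one fixed threshold.

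In the \emph{matroid prophet inequality problem}, both players may keep any independent set of a given matroid. Kleinberg and Weinberg~\cite{KW12} obtained the ratio $2$ for all matroids, with thresholds that react to earlier decisions. Kalantarzadeh and Pashkovich~\cite{KP26} obtained it with fixed thresholds and a stricter feasibility constraint. A \emph{non-adaptive} mechanism has neither freedom. Feldman, Svensson and Zenklusen~\cite{FSZ21} showed that such mechanisms can lose a factor $\Omega(\log n/\log\log n)$ on gammoids with $n$ elements.

Chawla, Goldner, Karlin and Miller~\cite{CGKM20} gave a $32$-competitive non-adaptive mechanism for graphic matroids, and asked how the guarantee deteriorates on more complex matroids. Jiang placed the optimal ratio for graphic matroids between $3$ and $8$~\cite{Jia26a}, and determined the optimal ratio for laminar matroids, which is about $2.317$~\cite{Jia26b}.

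Pashkovich and Sayutina~\cite{PS23} obtained constant ratios for regular matroids and, subject to a structural hypothesis of Geelen, Gerards and Whittle, for all proper minor-closed classes of matroids representable over a prime field. Their central step combines mechanisms along a tree decomposition. For thickness $k$ and field size $q$, it loses a factor $q^{k+1}$. The corresponding step of Huynh and Nelson~\cite{HN20} for the secretary problem loses a factor that does not depend on the field. One might therefore hope for a much smaller loss. We show that exactly one factor of $q$ can be saved.

\subsection{Our results}

For a class $\mathcal M$ of matroids, let $\rho(\mathcal M)$ be the infimum of all $c$ such that every member of $\mathcal M$ has a $c$-competitive non-adaptive mechanism. Let $t_k(\alpha,q)$ be the class of $\F_q$-representable matroids having a full tree decomposition of thickness at most $k$ in which the closure of each part has an $\alpha$-competitive non-adaptive mechanism. These terms are defined in Section~\ref{sec:prelim}. Throughout, $q$ is a prime power and $k$ is a positive integer.

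We begin with the known guarantees.

\begin{theorem}[\textbf{Single Item}~\cite{SC84}]\label{thm:single}
When at most one item may be kept, one common threshold is $2$-competitive.
\end{theorem}

\begin{theorem}[\textbf{Known Upper Bounds}~\cite{PS23}]\label{thm:known}
Non-adaptive mechanisms achieve the ratio $\alpha q^{k+1}$ on $t_k(\alpha,q)$, the ratio $\gamma$ on $\gamma$-sparse matroids, the ratio $6$ on cographic matroids, and the ratio $2^{k+2}k$ on $k$-column sparse matroids.
\end{theorem}

Our main result settles the first of these bounds in all three parameters.

\begin{theorem}[\textbf{Tree Decompositions}]\label{thm:main}
For every real $\alpha>1$ we have
\[\rho(t_k(\alpha,q))=\alpha q^k\,.\]
\end{theorem}

Thus the loss is exponential in the thickness, even for binary matroids whose parts have ratio arbitrarily close to $1$. It grows with the field already at thickness $1$. It also multiplies in full with the loss inside the parts.

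Next we find the exact ratio for a family of minor-closed classes.

\begin{theorem}[\textbf{Bounded Tree-Width}]\label{thm:tw}
For the class of $\F_q$-representable matroids of tree-width at most $k+1$ we have $\rho=q^k+1$. For the simple matroids in this class we have $\rho=q^k$.
\end{theorem}

Consequently, the constant in the theorem of~\cite{PS23} on minor-closed classes can be exponential in the rank of an excluded minor.

\begin{corollary}\label{cor:clique}
For $n\ge4$, the class of $\F_q$-representable matroids with no $M(K_n)$-minor has $\rho\ge q^{n-3}+1$.
\end{corollary}

The last two theorems concern the other bounds in Theorem~\ref{thm:known}.

\begin{theorem}[\textbf{$\gamma$-Sparse Matroids}]\label{thm:gamma}
Every matroid with a $\gamma$-sparse simplification has a $(\gamma+1)$-competitive non-adaptive mechanism. In particular, cographic matroids have a $4$-competitive one. If $\gamma$ is a prime power, then both the ratio $\gamma+1$ here and the ratio $\gamma$ in Theorem~\ref{thm:known} are optimal.
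\end{theorem}

\begin{theorem}[\textbf{$k$-Column Sparse Matroids}]\label{thm:col}
Over any field, $k$-column sparse matroids have a $2\mathrm{e}k$-competitive non-adaptive mechanism. For the $k$-column sparse matroids over $\F_q$ we have $\rho\ge(1-1/q)k$.
\end{theorem}

No structural hypothesis is used. All lower bounds hold against randomized mechanisms that know the arrival order.

\section{Comparison to known results}

The closest earlier lower bound is Jiang's recursive hat graph~\cite{Jia26a}, which gives the bound $3$ for graphic matroids. We take from it the idea of attaching many copies of a gadget recursively, so that an unlikely blocking event occurs in some copy. We also take the use of a sure item parallel to a rare one. The case $q=2$, $k=1$ of our lower bound in Theorem~\ref{thm:tw} is essentially Jiang's example. There, a separation is either blocked or not. A separation of dimension $k$ can be partly blocked, and we need to show that this does not help the gambler. We do so by gluing along many different linear maps and using the \emph{number of vectors} in the blocked subspace as a potential.

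Theorem~\ref{thm:main} needs more, because the parts must be easy for \emph{all} value distributions. We build them from random sets of vectors. These sets behave almost like uniform matroids, yet are spread evenly over subspaces, as are the small-bias sets of~\cite{NN93}. To give the parts a prescribed ratio, we arrange these sets according to Shamir's secret sharing scheme~\cite{Sha79}.

Our upper bounds are short refinements of known arguments. The one in Theorem~\ref{thm:main} follows~\cite{HN20,PS23}, with a single random complement replacing the two random choices in~\cite[Lemma~8]{PS23}. The one in Theorem~\ref{thm:gamma} biases the sampling used in~\cite{Sot13,PS23}. The one in Theorem~\ref{thm:col} extends Jiang's $8$-competitive graphic mechanism~\cite{Jia26a}, using a matching of columns to rows as in Soto~\cite{Sot13}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Prophet inequality}

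The items are the elements of a matroid $M$ with ground set $E$ and rank function $r$. Their values $X_e$ are independent and non-negative, and have finite means. Let $I_{opt}$ be an independent set of maximum total value. Let $\proph_M$ be its value, and let $\eproph_M:=\E[\proph_M]$. An adversary who knows the distributions and the mechanism fixes the arrival order. A mechanism is \emph{$\alpha$-competitive} on $M$ if its expected value is at least $\eproph_M/\alpha$ for all distributions and all orders.

\subsection{Non-adaptive mechanism}

A \emph{non-adaptive mechanism}, from now on a \emph{mechanism}, chooses thresholds $T_e\in[0,+\infty]$ before any item arrives, possibly at random. Item $e$ \emph{passes} if $X_e\ge T_e$. To handle atoms, the mechanism may also decide in advance that a tie does not pass. An item is accepted exactly when it passes and is not spanned by the items accepted before it. Hence the accepted items always span all items that have passed.

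If $M$ has an $\alpha$-competitive mechanism, then so does every restriction of $M$~\cite{PS23}. Indeed, give the deleted items value $0$, compute the thresholds, and raise the thresholds of the deleted items to $+\infty$.

\subsection{Matroids}

We identify the items of a represented matroid with their vectors, keeping repeated vectors as distinct items. A matroid is \emph{$k$-column sparse} over a field if it has a representation over that field in which each vector has at most $k$ non-zero coordinates. It is \emph{$\gamma$-sparse} if $|S|\le\gamma r(S)$ for all $S\subseteq E$. The convex hull of the indicator vectors of independent sets is
\[P_M=\{x\ge0: x(S)\le r(S)\text{ for all }S\subseteq E\}\,,\]
where $x(S):=\sum_{e\in S}x_e$.

Put $\sqcap(S,S'):=r(S)+r(S')-r(S\cup S')$. In a represented matroid this equals $\dim(\Span S\cap\Span S')$. A \emph{tree decomposition} is a tree $\mathcal T$ with a partition of $E$ into possibly empty \emph{parts} $E_v$, one for each vertex $v$. An edge $uv$ splits $E$ into two sets $S$ and $E\setminus S$, and its \emph{thickness} is $\sqcap(S,E\setminus S)$. The thickness of the decomposition is the maximum over its edges. Following~\cite{HN20}, the decomposition is \emph{full} if each edge $uv$ has thickness $\sqcap(E_u,E_v)$. The definition of $t_k(\alpha,q)$ asks for an $\alpha$-competitive mechanism on each $M|_{\cl(E_v)}$.

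\begin{remark}
Fullness is assumed in~\cite{HN20} and in the structural hypothesis of~\cite{PS23}, but is not repeated in the decomposition theorem in Section~6.2 of the arXiv version of~\cite{PS23}. It is needed there. Every matroid decomposes along a star with an empty centre and one item at each leaf. Without fullness, $t_1(2,q)$ would therefore contain all $\F_q$-representable matroids, whose ratios are unbounded by Theorem~\ref{thm:tw}.
\end{remark}

The \emph{width} of a vertex $v$ is $r(E)-\sum_F\bigl(r(E)-r(E\setminus F)\bigr)$, where $F$ runs over the item sets of the components of $\mathcal T-v$. The \emph{tree-width} of $M$ is the minimum, over all tree decompositions, of the largest width of a vertex. It does not increase under taking minors, and $M(K_n)$ has tree-width $n-1$~\cite{HW06}.

\subsection{Ex-ante relaxation}

Put $x_e:=\Pr[e\in I_{opt}]$ and $\mu_e:=\E[X_e\mathbf 1_{e\in I_{opt}}]$. Then $x\in P_M$ and $\mu(E)=\eproph_M$. The \emph{ex-ante threshold} of $e$ lets $e$ pass on its top $x_e$-quantile, with independent random tie-breaking. With this threshold, $e$ passes with probability $x_e$ and $\E[X_e\mathbf 1_{e\text{ passes}}]\ge\mu_e$.

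We also use a variant of the standard single-threshold argument.

\begin{lemma}\label{lm:threshold}
Give all items of a set $P\subseteq E$ the threshold $\tau:=\mu(P)/(1+x(P))$. In every order, the first item of $P$ that passes has expected value at least $\tau$, where the value is $0$ if none passes.
\end{lemma}

\begin{proof}
Let $\sigma:=\sum_{e\in P}\E[(X_e-\tau)^+]$. Since $\mu(P)\le\tau x(P)+\sigma$, we have $\sigma\ge\tau$. Let $\theta$ be the probability that no item of $P$ passes. For each $e\in P$, the event that no earlier item of $P$ passes has probability at least $\theta$ and is independent of $X_e$. So the expected value is at least $(1-\theta)\tau+\theta\sigma\ge\tau$.
\end{proof}

\section{Branching instances}\label{sec:branch}

All our lower bounds come from one construction.

\subsection{Templates}

\begin{definition}
A \emph{template} of height $h$ specifies the following for each \emph{level} $i\in[h]$.
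\begin{itemize}
\item Finite-dimensional $\F_q$-spaces $W_i\subseteq V_i$.
\item A \emph{block} $B_i$, which is a finite ordered list of items with vectors in $V_i\setminus W_i$. Each item takes one specified positive value with a specified positive probability, in which case it is \emph{active}. Otherwise its value is $0$.
\item If $i<h$, a non-empty set $\mathcal F_i$ of injective linear maps $W_{i+1}\to V_i$.
\end{itemize}
\end{definition}

Given positive integers $n_1,\dots,n_{h-1}$, form a tree $\mathcal T$ with root $o$ at level $1$. Each vertex at level $i<h$ has $n_i$ children of \emph{type} $f$ for every $f\in\mathcal F_i$. Each vertex $v$ at level $i$ gets its own copy $(V_v,W_v,B_v)$ of $(V_i,W_i,B_i)$.

Glue these spaces into one space $Z$, starting with $V_o$ and treating parents before children. For a child $c$ of $v$ of type $f$, identify $W_c$ with a subspace of $V_v$ through $f$, and add $\dim(V_c/W_c)$ new dimensions. If $C_v$ is a complement of $W_v$ in $V_v$, then
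\begin{equation}\label{eq:coordinates}
Z=W_o\oplus\bigoplus_v C_v
\qquad\text{and}\qquad
W_v\subseteq W_o\oplus\bigoplus_{u\text{ proper ancestor of }v}C_u\,.
\end{equation}
So an item of $B_v$ has a non-zero component in $C_v$. Its component in $C_u$ is zero unless $u$ is $v$ or an ancestor of $v$.

The \emph{branching instance} is the matroid $M$ on the disjoint union of all blocks $B_v$. Its values are independent and distributed as in the template, except that the values at each level are divided by the number of vertices at that level. The levels arrive in the order $h,h-1,\dots,1$. Within a level the blocks arrive one by one, each in its listed order.

Let $\omega_i$ be the expected value of the prophet on the template block $B_i$, with its vectors taken modulo $W_i$.

\begin{lemma}\label{lm:structure}
Every branching instance has the following properties.
\begin{enumerate}
\item[(a)] $\eproph_M\ge\sum_{i=1}^h\omega_i$.
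\item[(b)] For $c\ne o$, the sum of the spaces $V_u$ inside the subtree of $c$ meets the sum of the remaining spaces $V_u$ exactly in $W_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose in each $B_v$ a most valuable set that is independent modulo $W_v$. Suppose the union of these sets has a non-trivial linear dependency. Take a deepest vertex $v$ whose items occur in it, and project onto $C_v$. This gives a dependency in $B_v$ modulo $W_v$, a contradiction. So the union is independent, and its expected value is $\sum_i\omega_i$.

For (b), the first sum is $W_c$ plus the spaces $C_u$ inside the subtree. The second is $W_o$ plus the other spaces $C_u$, and it contains $W_c$. Now apply~\eqref{eq:coordinates}.
\end{proof}

\subsection{The gambler along a random path}

The instance and the order are fixed, so it suffices to bound the value of deterministic thresholds. Fix such thresholds, and call an item \emph{open} if its positive value passes. For a vertex $v$, let $O_v$ be the set of open items of $B_v$, and define
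\begin{align*}
A_v&:=V_v\cap\Span\{\text{open items at $v$ or below $v$}\}\,,\\
R_v&:=V_v\cap\Span\{\text{open active items strictly below $v$}\}\,.
\end{align*}
The space $A_v$ is deterministic and contains both $O_v$ and the random space $R_v$. When $B_v$ starts to arrive, the accepted items already span $R_v$. Therefore
\begin{equation}\label{eq:blocked}
\text{the items accepted from $B_v$ are independent modulo $R_v$.}
\end{equation}

Let $o=v_1,v_2,\dots,v_h$ be a path obtained by repeatedly moving to a uniformly random child, independently of the values. Write $A_i,R_i,O_i$ for $A_{v_i},R_{v_i},O_{v_i}$, viewed in the template space $V_i$. Let $f_i$ be the type of $v_{i+1}$. Let $G_i$ be the value accepted from $B_{v_i}$, measured before the division by the number of vertices. Then the gambler's expected value is $\sum_i\E[G_i]$.

Conditioned on $v_i$ and $R_i$, the values in $B_{v_i}$ keep their distribution, and $f_i$ is uniform on $\mathcal F_i$. We use these two facts without further mention. Call the outcome \emph{good} if
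\begin{equation}\label{eq:good}
f_i(A_{i+1}\cap W_{i+1})\subseteq R_i\qquad\text{for all }i<h\,.
\end{equation}
In words, whatever the open items at or below $v_{i+1}$ could span in the space of $v_i$ has in fact been spanned.

\begin{lemma}\label{lm:good}
For every template and every $\eta>0$ there are $n_1,\dots,n_{h-1}$ such that, for all deterministic thresholds, the outcome is good with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
We use the sampling argument of Karger, Klein and Tarjan~\cite{KKT95}. Choose $n_{h-1},\dots,n_1$ in this order. Call a vertex \emph{lucky} if all items in its subtree are active. The probability $\pi_i>0$ that a vertex at level $i+1$ is lucky is determined before $n_i$ is chosen.

Fix a vertex $v$ at level $i$ with children $c_1,c_2,\dots$, and put $U_j:=A_{c_j}\cap W_{c_j}\subseteq V_v$. If $c_j$ is lucky, then $U_j\subseteq R_v$. Call $j$ \emph{new} if $U_j$ is not contained in the sum of the spaces $U_{j'}$ with $j'<j$ and $c_{j'}$ lucky. Every $j$ with $U_j\not\subseteq R_v$ is new.

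At most $\dim V_i$ new indices belong to lucky children, since each of them enlarges the sum. Whether $j$ is new is independent of whether $c_j$ is lucky. So the expected number of new indices is at most $(\dim V_i)/\pi_i$. Thus~\eqref{eq:good} fails at level $i$ with probability at most $(\dim V_i)/(\pi_in_i)$. Choose $n_i$ to make this at most $\eta/h$.
\end{proof}

From now on, the numbers $n_i$ are always chosen as in Lemma~\ref{lm:good}.

\section{$k$-column sparse matroids}

We start with the simplest use of branching instances, together with a mechanism that matches it up to a constant factor.

\begin{algorithm}[h]
\caption{A $2\mathrm{e}k$-competitive mechanism for $k$-column sparse matroids}\label{alg:col}
\begin{algorithmic}[1]
\State Put each coordinate into a set $H$ independently with probability $1/k$.
\State For each coordinate $j$, let $P_j$ be the set of items whose support meets $H$ exactly in $\{j\}$.
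\State On each $P_j$ use the threshold of Theorem~\ref{thm:single}. Give all other items the threshold $+\infty$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
In Algorithm~\ref{alg:col}, the first passing item of $P_j$ is accepted, because all previously accepted items vanish in coordinate $j$. So the gambler obtains at least $\frac12\E[\sum_j\max_{e\in P_j}X_e]$, where an empty maximum is $0$.

The columns of $I_{opt}$ contain a non-singular square submatrix of order $|I_{opt}|$. A non-zero term of its determinant assigns distinct coordinates $j(e)$ to the items $e\in I_{opt}$, with $j(e)$ in the support of $e$. Given the values, we have $e\in P_{j(e)}$ with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{\mathrm ek}$. This proves the upper bound.

For the lower bound, let $z_1,\dots,z_k$ be the unit vectors of $\F_q^k$. Take the template of height $k$ with
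\[V_i=\Span\{z_1,\dots,z_i\},\qquad W_i=\Span\{z_1,\dots,z_{i-1}\},\qquad B_i=z_i+W_i\,,\]
and let $\mathcal F_i$ contain only the identity. Each item of $B_i$ has value $1/(pq^{i-1})$ with probability $p$. The copies of the vectors $z_i$, one for each vertex, form a basis of $Z$ in which $M$ is $k$-column sparse. Moreover,
\[\omega_i=\frac{1-(1-p)^{q^{i-1}}}{pq^{i-1}}\longrightarrow1\qquad\text{as }p\to0\,.\]

By~\eqref{eq:blocked}, only items in $A_i\setminus R_i$ contribute to $G_i$. No two items of $B_i$ are parallel, so
\[\E[G_i\mid v_i,R_i]\le\frac{|A_i|-|R_i|}{(q-1)q^{i-1}}=\frac q{q-1}\left(\frac{|A_i|}{q^i}-\frac{|R_i|}{q^i}\right).\]
In a good outcome we have $|A_{i+1}|\le q|A_{i+1}\cap W_{i+1}|\le q|R_i|$, so the brackets sum to at most $|A_1|/q\le1$. In any outcome they sum to at most $k$. Hence the gambler obtains at most $\frac q{q-1}(1+k\eta)$. Let $p,\eta\to0$ and apply Lemma~\ref{lm:structure}(a).
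\end{proof}

\section{Gamma-sparse matroids and bounded tree-width}

\subsection{Gamma-sparse matroids}

\begin{lemma}\label{lm:gamma}
If the simplification $N$ of $M$ is $\gamma$-sparse, then $M$ has a $(\gamma+1)$-competitive mechanism.
\end{lemma}

\begin{proof}
Identify the elements of $N$ with the parallel classes $P$ of $M$. Both the vector $(x(P))_P$ and the constant vector $1/\gamma$ lie in $P_N$. So does their convex combination $y$ given by $y_P:=(1+x(P))/(\gamma+1)$.

Sample an independent set of $N$ that contains each class $P$ with probability $y_P$. Use the threshold of Lemma~\ref{lm:threshold} on each sampled class, and $+\infty$ elsewhere. The first passing item of each sampled class is accepted. The expected value is therefore at least
\[\sum_Py_P\,\frac{\mu(P)}{1+x(P)}=\frac{\eproph_M}{\gamma+1}\,.\qedhere\]
\end{proof}

\subsection{Bounded tree-width}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
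Every non-empty simple $\F_q$-representable matroid of tree-width at most $k+1$ has a cocircuit with at most $q^k$ elements~\cite[Lemma~3.5]{CHMN17}. Deleting a cocircuit lowers the rank by one, so by induction these matroids are $q^k$-sparse. The two upper bounds follow from Theorem~\ref{thm:known} and Lemma~\ref{lm:gamma}.

For the lower bounds, let $W$ be a hyperplane of $V=\F_q^{k+1}$ and let $z\in V\setminus W$. Use the spaces $W\subseteq V$ at all $h$ levels, and let each $\mathcal F_i$ consist of \emph{all} injective linear maps $W\to V$. We consider two blocks.
\begin{itemize}
\item The first block consists of the $q^k$ vectors of $z+W$, each with value $1/p$ with probability $p$. By~\eqref{eq:coordinates}, the resulting matroid is simple. We have $\omega_i=(1-(1-p)^{q^k})/p$, which tends to $q^k$ as $p\to0$.
\item The second block has one more copy of $z$, which is listed first and always has value $1$. This adds $(1-p)^{q^k}$ to $\omega_i$, so $\omega_i$ tends to $q^k+1$.
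\end{itemize}

\begin{claim}
With either block, $M$ has tree-width at most $k+1$.
\end{claim}

\begin{proof}
Use the tree $\mathcal T$ with the parts $B_v$, and note that $B_v$ spans $V_v$. Fix $v$. For the item set $F$ of a component of $\mathcal T-v$, put $Z_F:=V_v+\Span F$. Lemma~\ref{lm:structure}(b) gives $Z/V_v=\bigoplus_FZ_F/V_v$. Hence $r(E)-r(E\setminus F)=\dim(Z_F/V_v)$, and the width of $v$ is $\dim V_v=k+1$.
\end{proof}

\begin{claim}
With either block and $\eta=1/h$, the gambler obtains at most $h+2q^{k+1}$.
\end{claim}

\begin{proof}
Given $v_i$ and $R_i$, a vector of $z+W$ contributes to $G_i$ only if it lies in $A_i\setminus R_i$, and then it contributes at most $1$ in expectation. This includes the doubled vector, because if its first copy is open, then its second copy is never accepted. Thus
\[\E[G_i]\le\frac{\E|A_i|-\E|R_i|}{q-1}\,.\]
The map $f_i$ sends each non-zero vector of $W$ to a uniformly random non-zero vector of $V$. So
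\[\E\bigl[\,|f_i^{-1}(R_i)|\;\big|\;R_i\bigr]=1+\frac{q^k-1}{q^{k+1}-1}(|R_i|-1)\le1+\frac{|R_i|-1}q\,.\]
In a good outcome, $|A_{i+1}|\le q|A_{i+1}\cap W|\le q|f_i^{-1}(R_i)|$. Therefore
\[\E|A_{i+1}|\le\E|R_i|+(q-1)+\eta q^{k+1}\,.\]
Summing over the levels gives
\[\sum_{i=1}^h\E[G_i]\le\frac{q^{k+1}+(h-1)(q-1+\eta q^{k+1})}{q-1}\le h+2q^{k+1}\,.\qedhere\]
\end{proof}

By Lemma~\ref{lm:structure}(a), the prophet obtains at least $h\omega_1$. Letting $h\to\infty$ and $p\to0$ gives the lower bounds $q^k$ and $q^k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma} and Corollary~\ref{cor:clique}]
The upper bound is Lemma~\ref{lm:gamma}, and simple cographic matroids are $3$-sparse~\cite{Sot13,PS23}. For optimality, apply Theorem~\ref{thm:tw} with $q^k=\gamma$. We saw that the simple matroids in that theorem are $\gamma$-sparse.

For the corollary take $k=n-3$. A matroid of tree-width at most $n-2$ has no $M(K_n)$-minor.
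\end{proof}

\section{Tree decompositions of representable matroids}

This section proves Theorem~\ref{thm:main}.

\subsection{The upper bound}

\begin{lemma}\label{lm:upper}
Every matroid in $t_k(\alpha,q)$ has an $\alpha q^k$-competitive mechanism.
\end{lemma}

\begin{proof}
Fix a representation, root the decomposition, and put $V_v:=\Span E_v$. At the root put $W_v:=\{0\}$. For a vertex $v$ with parent $u$, let $W_v$ be the intersection of the spans of the two sides of $uv$. Then $\dim W_v\le k$, and fullness gives $W_v=V_u\cap V_v$.

Start each non-loop item at the vertex of its part, and move it to the parent as long as it lies in the current space $W_v$. The set $F_v$ of items that stop at $v$ lies in $V_v\setminus W_v$. In particular, $F_v\subseteq\cl(E_v)$.

For each $v$, fix a complement $C$ of $W_v$ in $V_v$. Choose a uniformly random linear map $\psi:C\to W_v$ and put $C_v:=\{z+\psi(z):z\in C\}$. This is again a complement of $W_v$. It contains each item of $F_v$ with probability $1/|W_v|\ge q^{-k}$. Let $F'_v$ be the set of items of $F_v$ that lie in $C_v$.

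The sum of the spaces $C_v$ is direct. Indeed, if parents are listed before children, then $C_v$ meets the sum of the earlier spaces inside $C_v\cap W_v=\{0\}$. So the restriction of $M$ to $\bigcup_vF'_v$ is the direct sum of the matroids $M|_{F'_v}$. Use an $\alpha$-competitive mechanism on each of them, and the threshold $+\infty$ elsewhere. The expected value is at least
\[\frac1\alpha\,\E\Bigl[\sum_v\sum_{e\in I_{opt}\cap F'_v}X_e\Bigr]\ge\frac{\eproph_M}{\alpha q^k}\,.\qedhere\]
\end{proof}

\subsection{Random blocks}

For subspaces $U$ and $S$ of a finite vector space, the \emph{density} of $U$ in $S$ is $d_S(U):=|U\cap S|/|S|$. If $S\subseteq S'$, then $S/(U\cap S)$ embeds in $S'/(U\cap S')$, and so
\begin{equation}\label{eq:density}
d_{S'}(U)\le d_S(U)\,.
\end{equation}

The next lemma supplies our blocks. Property (i) will make the whole matroid hard, and property (ii) will make its parts easy.

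\begin{lemma}\label{lm:block}
For every $\eps\in(0,1/4)$ there is a positive integer $K$ such that the following holds for all sufficiently large $D$. Let $L\subseteq S$ be $\F_q$-spaces with $\dim(S/L)=D$ and $\dim L\le D$. Then there is a list $B$ of $KD$ vectors of $S\setminus L$ with these properties.
\begin{enumerate}
\item[(i)] Every subspace $U$ contains at most $(d_S(U)+\eps)|B|$ members of $B$. In particular, $B$ spans $S$.
\item[(ii)] Let $y\in[0,1-\eps]^B$ satisfy $y(B)\le(1-2\eps)D$, and let $Q$ contain each $e\in B$ independently with probability $y_e$. Then for every $e\in B$,
\[\Pr\bigl[e\in L+\Span(Q\setminus\{e\})\bigr]\le\eps\,.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose positive integers $K$, $m$ and $g$, in this order, such that
\[K>4\eps^{-2}\ln q,\qquad q^{\eps m}\ge2^{K+2},\qquad q^m(1-\eps)^g\le\eps/2\,.\]
Let $B$ consist of $KD$ independent uniform vectors of $S$. Each of the following three events has probability tending to $1$ as $D\to\infty$.

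First, for every non-trivial additive character $\chi$ of $S$, the average of $\operatorname{Re}\chi$ over $B$ is at most $\eps$. By Hoeffding's inequality, this fails with probability at most $q^{2D}\exp(-\eps^2KD/2)$.

Second, modulo $L$, every circuit of $B$ has more than $g$ members. A fixed non-trivial linear combination lies in $L$ with probability $q^{-D}$, so this fails with probability at most $(qKD)^gq^{-D}$.

Third, modulo $L$, every sublist with at most $(1-\eps)D$ members has nullity less than $m$. To see this, expose a fixed sublist one vector at a time. Each vector falls in the span of the earlier ones with conditional probability at most $q^{-\eps D}$. So the nullity is at least $m$ with probability at most $2^Dq^{-\eps Dm}$. A union bound over at most $2^{KD}$ sublists gives failure probability at most $2^{-D}$.

Fix a list $B$ for which all three events hold. By the second, no member lies in $L$. The indicator function of $U\cap S$ is the average of the $1/d_S(U)$ characters of $S$ that are trivial on $U\cap S$. Averaging it over $B$ gives the bound in (i). A proper subspace of $S$ has density at most $1/2$, so it cannot contain $B$.

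For (ii), generate $Q\setminus\{e\}$ in two steps. Put each $e'\ne e$ into a set $Q'$ with probability $y_{e'}/(1-\eps)$, and then keep each member of $Q'$ with probability $1-\eps$. The size of $Q'$ has variance at most $D$ and mean at most
\[\frac{1-2\eps}{1-\eps}D\le(1-\eps-\eps^2)D\,.\]
For large $D$, Chebyshev's inequality gives $|Q'|+1\le(1-\eps)D$ with probability at least $1-\eps/2$. In that case $Q'\cup\{e\}$ has nullity less than $m$ modulo $L$. Each circuit is the support of a linear dependency, so there are at most $q^m$ circuits. A circuit through $e$ has at least $g$ other members, and they are all kept with probability at most $(1-\eps)^g$. So the probability in (ii) is at most $\eps/2+q^m(1-\eps)^g\le\eps$.
\end{proof}

\subsection{The construction}

Fix $\alpha>1$ and integers $a\ge b\ge1$ with $a/b<\alpha$. Take $\eps\in(0,1/4)$ so small that $a/b\le(1-4\eps)\alpha$. Put $\ell:=\log_q(1/\eps)$, and let $K$ be as in Lemma~\ref{lm:block}.

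Each part of our matroid will have $a$ levels. Any $b$ of them can be used without interference, whereas substantial use of $b$ levels blocks the levels above them almost completely. The case $a=b=1$ already gives the lower bound $q^k$.

\paragraph{Spaces.}
Put $V_0:=W:=\F_q^k$. For $i=1,\dots,a$ in turn, choose $D_i$ large enough for Lemma~\ref{lm:block} and such that
\begin{equation}\label{eq:parameters}
\begin{gathered}
q^{D_i}\ge a,\qquad\dim V_{i-1}\le\eps D_i,\qquad 2b\ell\le\eps D_i,\\
q^k\bigl(q^k+K(D_1+\dots+D_i)\bigr)\le\eps q^{D_i}\,.
\end{gathered}
\end{equation}
Let $\mathbb K$ be the field of order $q^{D_i}$, and take distinct $\xi_i,\dots,\xi_a\in\mathbb K$. Define the $\F_q$-spaces
\[Y_{ij}:=\mathbb K\cdot(1,\xi_j,\dots,\xi_j^{b-1})\subseteq\mathbb K^b\quad(i\le j\le a),\qquad Y_i:=\sum_{j=i}^aY_{ij}\,,\]
and put $V_i:=V_{i-1}\oplus Y_i$. Each $Y_{ij}$ has dimension $D_i$. By the Vandermonde determinant, for fixed $i$,
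\begin{equation}\label{eq:sharing}
\begin{gathered}
\text{the sum of any $b$ or fewer of the spaces $Y_{ij}$ is direct,}\\
\text{and the sum of any $b$ of them is $Y_i$.}
\end{gathered}
\end{equation}
For $j\in[a]$ put
\[L_j:=W\oplus Y_{1j}\oplus\dots\oplus Y_{j-1,j},\qquad S_j:=L_j\oplus Y_{jj}\subseteq V_j\,.\]
Then $S_j\cap V_{j-1}=L_j$ and $S_1+\dots+S_a=V_a$. Moreover,~\eqref{eq:sharing} gives
\begin{equation}\label{eq:reconstruct}
\sum_{j\in J}(S_j\cap V_i)=V_i\qquad\text{whenever }J\subseteq\{i,\dots,a\}\text{ and }|J|=b\,.
\end{equation}

\paragraph{Blocks.}
Let $B_j$ be the list given by Lemma~\ref{lm:block} for $L_j\subseteq S_j$. Each of its items has value $2/D_j$ with probability $1/(2K)$, and so has mean $1/|B_j|$.

\paragraph{Gluing maps.}
Let $\mathcal F$ be the set of linear maps $f:W\to V_a$ that send no non-zero vector into $W\cup B_1\cup\dots\cup B_a$. These maps are injective. A uniformly random linear map sends each non-zero vector to a uniform vector of $V_a$. By the last condition in~\eqref{eq:parameters}, it lies in $\mathcal F$ with probability at least $1-\eps$. Conditioning on this event changes the expectation of a $[0,1]$-valued function by at most $\eps$. Hence, for $f$ uniform on $\mathcal F$ and every subspace $U\subseteq V_a$,
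\begin{equation}\label{eq:gluing}
\E\bigl[d_W(f^{-1}(U))\bigr]\le q^{-k}+d_{V_a}(U)+\eps\,.
\end{equation}
The term $q^{-k}$ is the contribution of the zero vector.

\paragraph{Template.}
The template consists of $s$ consecutive \emph{rounds} of $a$ levels each. The level in \emph{position} $j$ of a round has the spaces $V_{j-1}\subseteq V_j$ and the block $B_j$. Inside a round, the only gluing map is the identity. From the last level of one round to the first level of the next, the set of maps is $\mathcal F$.

Let $M$ be the branching instance with $\eta=\eps$. For a vertex $v$ in position $j$, take the complement $C_v$ in~\eqref{eq:coordinates} to be its copy of $Y_j$.

For each vertex $u$ in position $1$, let $E_u$ consist of the items at $u$ and at the descendants of $u$ in the same round. Contracting the edges of $\mathcal T$ inside the rounds gives a tree decomposition of $M$ with the parts $E_u$.

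\subsection{The parts are easy}

\begin{lemma}\label{lm:full}
This decomposition is full, its edges have thickness $k$, and $\cl(E_u)=E_u$ for every part.
\end{lemma}

\begin{proof}
The blocks $B_1,\dots,B_a$ together span $V_a$. So $\Span E_u$ is the sum of the spaces $V_v$ over the vertices $v$ of the part. Consider an edge of the decomposition, joining $E_u$ to a part $E_c$ of the next round. Both parts span $W_c$. By Lemma~\ref{lm:structure}(b), the spans of the two sides of the edge meet only in $W_c$. This proves the first two statements.

It also shows that an item of $\cl(E_u)\setminus E_u$ would lie in the space $W_c$ of some edge incident with that part. We check that no such $W_c$ contains an item. Let $v$ be the parent of $c$ in $\mathcal T$, and let $u$ be the top vertex of the part of $v$. By~\eqref{eq:coordinates}, an item in $W_c\subseteq V_v$ belongs to $v$ or to an ancestor of $v$. If it belongs to the round of $v$, then it lies in the copy of $B_1\cup\dots\cup B_a$ in $V_v$. Otherwise it lies in $W_u$, by Lemma~\ref{lm:structure}(b). The definition of $\mathcal F$ excludes both cases.
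\end{proof}

Now let the items of a part $E_u$ have \emph{arbitrary} value distributions. Define $x$, $\mu$ and the ex-ante thresholds with respect to $M|_{E_u}$.

\begin{algorithm}[h]
\caption{An $\alpha$-competitive mechanism for one part}\label{alg:part}
\begin{algorithmic}[1]
\State Choose a uniformly random set $J\subseteq[a]$ of size $b$.
\State Give the threshold $+\infty$ to all items whose position is not in $J$.
\State Independently give each other item its ex-ante threshold with probability $1-3\eps$, and the threshold $+\infty$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:easy}
Algorithm~\ref{alg:part} is $\alpha$-competitive on $M|_{E_u}$. Consequently $M\in t_k(\alpha,q)$.
\end{lemma}

\begin{proof}
Fix $J$ and a vertex $v$ of the part in a position $j\in J$. Let $Q$ be the set of passing items of $B_v$. It contains each $e\in B_v$ independently with probability $y_e=(1-3\eps)x_e$. By~\eqref{eq:parameters} we have $x(B_v)\le\dim S_j\le(1+\eps)D_j$, and so $y(B_v)\le(1-2\eps)D_j$. By Lemma~\ref{lm:block}(ii), each $e\in B_v$ satisfies
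\begin{equation}\label{eq:free}
e\notin L_j+\Span(Q\setminus\{e\})
\end{equation}
with probability at least $1-\eps$. This event is independent of the value and the threshold of $e$.

Consider the linear map that projects onto $C_v=Y_j$ and then takes the quotient by $\sum_{j'\in J,\,j'>j}Y_{jj'}$. This sum has at most $b-1$ terms. So by~\eqref{eq:sharing}, the kernel of the map on $S_j$ is exactly $L_j$.

The map vanishes on every passing item outside $B_v$. Indeed, an item of the part outside the subtree of $v$ has zero component in $C_v$. An item below $v$ in position $j'$ has its component in $Y_{jj'}$.

Hence an item satisfying~\eqref{eq:free} is not spanned by the other passing items. If it passes, it is accepted, whatever the order. Each position belongs to $J$ with probability $b/a$. So the expected value is at least
\[\frac ba(1-3\eps)(1-\eps)\,\mu(E_u)\ge\frac ba(1-4\eps)\,\mu(E_u)\ge\frac{\eproph_{M|_{E_u}}}\alpha\,.\]
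Together with Lemma~\ref{lm:full}, this gives $M\in t_k(\alpha,q)$.
\end{proof}

\subsection{The whole matroid is hard}

We return to the values and the order of the branching instance.

\begin{lemma}\label{lm:hard}
We have $\eproph_M\ge(1-\eps)as$, while every mechanism has expected value at most $b+bsq^{-k}+7as\eps$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:block}(ii) to $B_j$ with $y_e=1/(2K)$, so that $y(B_j)=D_j/2$. Consider the active items that are not spanned modulo $L_j$ by the other active items. Their expected total value is at least $1-\eps$. They are independent modulo $L_j=S_j\cap V_{j-1}$, and hence modulo $V_{j-1}$. Lemma~\ref{lm:structure}(a) now gives the first statement.

Fix deterministic thresholds and follow the random path of Section~\ref{sec:branch}. Within round $t$, index $A_j$, $R_j$, $O_j$ and $G_j$ by the position $j\in[a]$. Define
\[\varphi_t:=d_W(A_1),\qquad\delta_t:=d_{V_a}(R_a),\qquad
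H_j:=\min\left\{\frac{|O_j|}{|B_j|},\ \frac{2\dim(V_j/R_j)}{D_j}\right\}.\]
Given the vertex and $R_j$, the expectation of $G_j$ is at most $H_j$. The first bound holds because each open item has mean $1/|B_j|$, and the second follows from~\eqref{eq:blocked}. By~\eqref{eq:parameters},
\begin{equation}\label{eq:dead}
H_j\le\eps\qquad\text{whenever }\dim(V_j/R_j)\le b\ell\,.
\end{equation}

The next claim says that the gambler pays for the value of a round by increasing the density of the blocked subspace.

\begin{claim}\label{claim:potential}
In a good outcome, $\sum_{j=1}^aH_j+b\delta_t\le b\varphi_t+3a\eps$.
\end{claim}

\begin{proof}
Inside a round,~\eqref{eq:good} reads $A_{j+1}\cap V_j\subseteq R_j$. Since $R_j\subseteq A_j$, it follows that
\begin{equation}\label{eq:chain}
A_j\cap V_i\subseteq R_i\quad(1\le i<j\le a),\qquad d_W(A_j)\le\varphi_t\quad(j\in[a])\,.
\end{equation}

Suppose first that $\delta_t\ge\eps$. For every $i\in[a]$, the space $R_i$ contains $R_a\cap V_i$. By~\eqref{eq:density}, this subspace has density at least $\eps$ in $V_i$, and so has codimension at most $\ell$. Thus $H_i\le\eps$ by~\eqref{eq:dead}. Also $\delta_t\le d_W(R_a)\le d_W(A_a)\le\varphi_t$, and the claim follows.

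Now suppose that $\delta_t<\eps$. We have $O_j\subseteq A_j$ and $W\subseteq S_j$. So Lemma~\ref{lm:block}(i),~\eqref{eq:density} and~\eqref{eq:chain} give
\begin{equation}\label{eq:open}
H_j\le d_{S_j}(A_j)+\eps\le\varphi_t+\eps\,.
\end{equation}
Call $j$ \emph{busy} if $d_{S_j}(A_j)\ge\eps$. Every other position has $H_j\le2\eps$. Let $J$ consist of the $b$ largest busy positions, or of all busy positions if there are fewer than $b$.

Let $i$ be a busy position outside $J$. Then $|J|=b$ and $i<j$ for all $j\in J$. For each $j\in J$, the space $A_j\cap S_j\cap V_i$ has codimension at most $\ell$ in $S_j\cap V_i$, by~\eqref{eq:density}. It lies in $R_i$, by~\eqref{eq:chain}. Now~\eqref{eq:reconstruct} gives $\dim(V_i/R_i)\le b\ell$, and so $H_i\le\eps$.

Using~\eqref{eq:open} for the positions in $J$, we obtain $\sum_jH_j\le b\varphi_t+2a\eps$. Adding $b\delta_t\le a\eps$ proves the claim.
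\end{proof}

The left side of Claim~\ref{claim:potential} never exceeds $2a$, and the outcome is good with probability at least $1-\eps$. So the gambler's expected value from round $t$ is at most
\[b\,\E[\varphi_t]-b\,\E[\delta_t]+5a\eps\,.\]
For $t<s$, let $f$ be the type of the vertex at which the path enters round $t+1$. In a good outcome,~\eqref{eq:good} gives $\varphi_{t+1}\le d_W(f^{-1}(R_a))$, where $R_a$ belongs to round $t$. By~\eqref{eq:gluing},
\[\E[\varphi_{t+1}]\le\E[\delta_t]+q^{-k}+2\eps\,.\]
Sum over the rounds, and use $\varphi_1\le1$ and $\delta_s\ge0$. The total is at most
\[b+b(s-1)(q^{-k}+2\eps)+5as\eps\le b+bsq^{-k}+7as\eps\,.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lm:upper} gives $\rho(t_k(\alpha,q))\le\alpha q^k$. Lemmas~\ref{lm:easy} and~\ref{lm:hard} give
\[\rho(t_k(\alpha,q))\ge\frac{(1-\eps)a}{b/s+bq^{-k}+7a\eps}\]
for every $s$ and every sufficiently small $\eps$. As $s\to\infty$ and $\eps\to0$, the right side tends to $(a/b)q^k$. Since $\alpha>1$, the fraction $a/b\in[1,\alpha)$ can be taken arbitrarily close to $\alpha$.
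\end{proof}

\begin{thebibliography}{CHMN17}

\bibitem[CGKM20]{CGKM20}
Shuchi Chawla, Kira Goldner, Anna~R. Karlin, and J.~Benjamin Miller.
\newblock Non-adaptive matroid prophet inequalities.
\newblock arXiv:2011.09406, 2020.

\bibitem[CHMN17]{CHMN17}
Carolyn Chun, Rhiannon Hall, Criel Merino, and Steven Noble.
\newblock On zeros of the characteristic polynomial of matroids of bounded tree-width.
\newblock {\em European Journal of Combinatorics}, 2017. arXiv:1703.02393.

\bibitem[FSZ21]{FSZ21}
Moran Feldman, Ola Svensson, and Rico Zenklusen.
\newblock Online contention resolution schemes with applications to Bayesian selection problems.
\newblock {\em SIAM Journal on Computing}, 50(2):255--300, 2021.

\bibitem[HN20]{HN20}
Tony Huynh and Peter Nelson.
\newblock The matroid secretary problem for minor-closed classes and random matroids.
\newblock {\em SIAM Journal on Discrete Mathematics}, 34(1):163--176, 2020.

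\bibitem[HW06]{HW06}
Petr Hlin\v{e}n\'y and Geoff Whittle.
\newblock Matroid tree-width.
\newblock {\em European Journal of Combinatorics}, 27:1117--1128, 2006. Addendum in volume 30, 2009.

\bibitem[Jia26a]{Jia26a}
Tianle Jiang.
\newblock On the cost of non-adaptivity in matroid prophet inequalities.
\newblock arXiv:2607.02766, 2026.

\bibitem[Jia26b]{Jia26b}
Tianle Jiang.
\newblock Optimal non-adaptive prophet inequalities for laminar matroids.
\newblock arXiv:2612.10729, 2026.

\bibitem[KKT95]{KKT95}
David~R. Karger, Philip~N. Klein, and Robert~E. Tarjan.
\newblock A randomized linear-time algorithm to find minimum spanning trees.
\newblock {\em Journal of the ACM}, 42(2):321--328, 1995.

\bibitem[KP26]{KP26}
Sina Kalantarzadeh and Kanstantsin Pashkovich.
\newblock Simple and almost non-adaptive $\frac12$-approximation for matroid prophet inequalities.
\newblock arXiv:2607.20269, 2026.

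\bibitem[KS77]{KS77}
Ulrich Krengel and Louis Sucheston.
\newblock Semiamarts and finite values.
\newblock {\em Bulletin of the American Mathematical Society}, 83(4):745--747, 1977.

\bibitem[KW12]{KW12}
Robert Kleinberg and S.~Matthew Weinberg.
\newblock Matroid prophet inequalities.
\newblock In {\em Proceedings of the 44th ACM Symposium on Theory of Computing}, pages 123--136, 2012.

\bibitem[NN93]{NN93}
Joseph Naor and Moni Naor.
\newblock Small-bias probability spaces: efficient constructions and applications.
\newblock {\em SIAM Journal on Computing}, 22(4):838--856, 1993.

\bibitem[PS23]{PS23}
Kanstantsin Pashkovich and Alice Sayutina.
\newblock Non-adaptive prophet inequalities for minor-closed classes of matroids.
\newblock arXiv:2301.01700, 2023.

\bibitem[SC84]{SC84}
Ester Samuel-Cahn.
\newblock Comparison of threshold stop rules and maximum for independent nonnegative random variables.
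\newblock {\em The Annals of Probability}, 12(4):1213--1216, 1984.

\bibitem[Sha79]{Sha79}
Adi Shamir.
\newblock How to share a secret.
\newblock {\em Communications of the ACM}, 22(11):612--613, 1979.

\bibitem[Sot13]{Sot13}
Jos\'e~A. Soto.
\newblock Matroid secretary problem in the random-assignment model.
\newblock {\em SIAM Journal on Computing}, 42(1):178--211, 2013.

\end{thebibliography}

\end{document}
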